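# Deterministic Zeroth-Order Gradient Estimators under Decision-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finding an $\epsilon$-stationary point of a smooth nonconvex function on $\mathbb R^d$ from noisy function values. The noise has zero mean and bounded variance, but its distribution may depend arbitrarily on the queried point. Random search directions need $O(d^2\epsilon^{-6})$ samples, whereas the best known bound for deterministic directions is $O(d^3\epsilon^{-6})$. We ask whether the randomness is necessary. Noise is itself a source of random bits, but decision-dependent noise can be harmful while supplying very few of them. We show that a fully deterministic method nevertheless attains $O(d^2\epsilon^{-6})$, with no logarithmic loss. With a Lipschitz Hessian, a deterministic method matches the best known randomized rate $O(d^2\epsilon^{-9/2})$ up to an additive $\tilde O(d^2\epsilon^{-4})$. The first result holds exactly at the boundary of the assumptions. If the noise has only a moment of order $q<2$, or the gradient is only Hölder continuous, every deterministic method loses a positive power of $d$. We determine the optimal deterministic exponent of $d$ in all these cases.

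## 1 Introduction

We study the problem

$$
\min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{\xi\sim D(x)}[f(x,\xi)], \tag{1}
$$

where $F$ may be nonconvex and $F^*:=\inf F>-\infty$. The distributions $D(x)$ are unknown. A method learns about $F$ only by deploying a decision $x$ and observing one value $f(x,\xi)$ with $\xi\sim D(x)$. Such problems arise in pricing and performative prediction (Perdomo et al., 2020), and the cost of a method is its number of observations.

Hikima and Takeda (2025) compared search directions for (1). With a Lipschitz gradient, they obtained $O(d^3\epsilon^{-6})$ for coordinate directions and $O(d^2\epsilon^{-6})$ for spherical or Gaussian directions. They attributed the advantage of random directions to the zero mean of the noise. This raises a question: **must the decision maker randomize, or is there a deterministic rule for choosing decisions that does equally well?**

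For Gaussian noise the answer is immediate, since every observation supplies random bits. In (1), however, the environment chooses the noise law separately at each point. For example, an observation may equal $F(x)+\delta$ except for a compensating spike of probability $K/n$. This has variance $O(\sigma^2)$ even for $\delta=\sigma\sqrt{K/n}$. A method taking $n$ observations then faces a systematic error and sees only about $K$ random events, while a single Rademacher direction needs $d$ bits. The noise may also become rarer at the points that the method visits next.

We obtain three findings.

(a) Under finite variance and a Lipschitz gradient, an explicit deterministic method has sample complexity $O(d^2\epsilon^{-6})$ (Theorem 7). Its key property is that the noise can damage a gradient estimate only in proportion to the number of random bits it releases (Lemma 3).

(b) If the Hessian is also Lipschitz, any randomized method whose queries stay in a polynomially bounded region can be made deterministic with $\tilde O(d^2\epsilon^{-4})$ extra observations. This yields $O(d^2\epsilon^{-9/2})+\tilde O(d^2\epsilon^{-4})$ (Theorem 9).

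(c) Suppose that the noise has a moment of order $q\in(1,2]$ and the gradient is $\nu$-Hölder, and put $p=q/(q-1)$. For fixed small $\epsilon$, the optimal deterministic complexity is $d^{\,p(1+1/\nu)/2+o(1)}$, while a randomized method needs $O(d^{1+p/2})$ observations (Theorems 7, 11 and 12). These exponents coincide only at $(q,\nu)=(2,1)$.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{L^q}$ for the norm of a random variable, and $\odot$ for the entrywise product. Logarithms without a base are natural. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(q,\nu)$.

## 2 Related work

### 2.1 Zeroth-order optimization methods

Table 1 lists the closest bounds. Akhavan et al. (2024) allow noise without zero mean, provided that it is independent of the current random direction. Liu et al. (2026) obtained the best known rate under a Lipschitz Hessian. Shamir (2013) showed that a factor $d^2$ is unavoidable for randomized methods in smooth strongly convex minimization.

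**Table 1.** Sample complexity under finite variance.

| Method | Own randomness | Lipschitz gradient | Also Lipschitz Hessian |
|---|---|---|---|
| Hikima and Takeda (2025), coordinates | output index | $O(d^3\epsilon^{-6})$ | $O(d^{5/2}\epsilon^{-5})$ |
| Akhavan et al. (2024); Hikima and Takeda (2025), sphere | directions | $O(d^2\epsilon^{-6})$ | $O(d^2\epsilon^{-5})$ |
| Liu et al. (2026) | directions | $O(d^2\epsilon^{-6})$ | $O(d^2\epsilon^{-9/2})$ |
| **This paper** | **none** | $O(d^2\epsilon^{-6})$ | $O(d^2\epsilon^{-9/2})+\tilde O(d^2\epsilon^{-4})$ |

Deterministic methods have recently been studied with exact oracles. Kornowski (2026) proved an exponential price of determinism for nonsmooth problems, and Peng et al. (2026) proved a polynomial price under a curvature-trace condition. Farzin et al. (2026) replace random directions by spherical designs. We know of no earlier comparison of deterministic and randomized methods for the noise class in (1).

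### 2.2 Randomness extracted from data

Extracting fair bits from i.i.d. data goes back to von Neumann (1951) and Elias (1972). We use the cyclic-shift extractor of Dijkstra (1990). Data have served as a substitute for random bits in complexity theory (Goldreich and Wigderson, 2002), online algorithms (Borodin et al., 2025) and bandits (Wang et al., 2021). The difficulty here is that nothing bounds the entropy of the noise from below.

Our proofs also use the following known tools:

- the median of means and resisting oracles (Nemirovski and Yudin, 1983);
- randomly signed Hadamard directions (Choromanski et al., 2018);
- Poincaré inequalities for gradient estimators (Akhavan et al., 2024);
- selection by repeated halving (Even-Dar et al., 2006);
- the seed-reduction argument of Newman (1991);
- inverse-distance interpolation (Shepard, 1968);
- rare spikes in heavy-tailed lower bounds (Bubeck et al., 2013).

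## 3 Assumptions

Given the past and the queried point $y$, each observation has the law of $f(y,\xi)$ with $\xi\sim D(y)$. Every family of laws with mean $F$ arises in this way, by taking $f(y,\xi)=\xi$. A method is *deterministic* if each query and the output are Borel functions of the preceding observations. It knows $d$, the initial point $x_0$, and the constants below.

**Assumption 1.** For some $q\in(1,2]$ and $\sigma>0$, we have $\mathbb E|f(x,\xi)-F(x)|^q\le\sigma^q$ for all $x$.

**Assumption 2.** For some $\nu\in(0,1]$ and $M>0$, we have $\|\nabla F(x)-\nabla F(y)\|\le M\|x-y\|^\nu$ for all $x,y$. Also, $F(x_0)-F^*\le\Delta$.

**Assumption 3.** For some $H>0$, we have $\|\nabla^2F(x)-\nabla^2F(y)\|\le H\|x-y\|$ for all $x,y$.

Assumption 3 is used only for finding (b). For a target accuracy $\epsilon$, define

$$
p:=\frac q{q-1},\quad \gamma:=\frac p2\Big(1+\frac1\nu\Big),\quad r:=\Big(\frac\epsilon M\Big)^{1/\nu},\quad \bar\sigma:=\frac{\sigma}{\epsilon r},\quad G(\epsilon):=\bar\sigma^p d^\gamma .
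$$

Note that $p\ge2$, $\gamma\ge2$, and $G(\epsilon)$ is proportional to $\epsilon^{-2\gamma}$.

**Comparison with existing assumptions.** For $(q,\nu)=(2,1)$, these are the assumptions of Hikima and Takeda (2025), and $G(\epsilon)=\sigma^2M^2d^2\epsilon^{-4}$. We assume no density, no lower bound on the variance, and no continuity of $D(x)$ in $x$.

## 4 Theoretical analysis of deterministic gradient estimators

Section 4.1 describes the estimators and bounds their errors. Section 4.2 gives a descent algorithm with a deterministic output rule. Section 4.3 proves the complexity bounds, and Section 4.4 compares them with randomized methods.

In the upper bounds we take $d\ge2$ to be a power of two. Adding coordinates on which the oracle does not depend achieves this and at most doubles $d$.

### 4.1 Basic form of the gradient estimator

Let $k\le d$ be a power of two and let $s\in\{\pm1\}^k$. Split the coordinates into $d/k$ blocks of size $k$. Let $h_1,\dots,h_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix. The *design* $(k,s)$ consists of the $d$ directions that equal some $s\odot h_j$ on one block and vanish elsewhere. These directions are orthogonal and have squared norm $k$. The design $(1,1)$ is the coordinate basis.

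The *points* of the design are the $2d$ points $x\pm\mu v$, where $v$ ranges over its directions. Let $\hat F_m(y)$ be the median of three means, each of $m$ fresh observations at $y$. The *estimate with batch size $m$* is

$$
g:=\frac1k\sum_v\frac{\hat F_m(x+\mu v)-\hat F_m(x-\mu v)}{2\mu}\,v. \tag{2}
$$

Write $g-\nabla F(x)=a+z$, where $a$ is the error that would remain if $\hat F_m$ were replaced by $F$. Put

$$
R(v):=\frac{F(x+\mu v)-F(x-\mu v)}{2\mu}-\nabla F(x)^\top v .
$$

By orthogonality,

$$
\|a\|^2=\frac1k\sum_vR(v)^2,\qquad 
\|z\|^2\le\frac1{2k\mu^2}\sum_y\big(\hat F_m(y)-F(y)\big)^2, \tag{3}
$$

where $y$ ranges over the points of the design.

**Lemma 1.** *Let $s$ be uniform on $\{\pm1\}^k$, or let $(k,s)=(1,1)$. Under Assumption 2, $\mathbb E\|a\|^2\le4M^2\mu^{2\nu}d$. Under Assumption 3, $\mathbb E\|a\|^2\le4H^2\mu^4kd$.*

*Proof.* The function $R$ is odd, so the case $(1,1)$ agrees with the uniform case for $k=1$. Fix a block and regard $R$ as a function on $[-1,1]^k$. Its gradient at $u$ is the restriction to the block of

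$$
\tfrac12\big(\nabla F(x+\mu u)+\nabla F(x-\mu u)\big)-\nabla F(x).
$$

Thus $\nabla R(0)=0$. Under Assumption 2, $\nabla R$ is $\theta$-Hölder with constant $K$, for $(K,\theta)=(M\mu^\nu,\nu)$. Under Assumption 3, $\|\nabla^2R(u)\|\le H\mu^2\|u\|$, so the same holds on the cube for $(K,\theta)=(H\mu^2\sqrt k,1)$. In both cases $\|\nabla R(s)\|\le K\sqrt k$.

Let $R_i(s)$ be half the difference of the values of $R$ at $s_i=1$ and $s_i=-1$. This is the average of $\partial_iR$ along an edge of the cube, so

$$
|R_i(s)-\partial_iR(s)|\le \frac{2^\theta K}{1+\theta}\le K .
$$

Since $\mathbb ER(s)=0$, Lemma B.1(a) gives $\mathbb ER(s)^2\le\sum_i\mathbb ER_i(s)^2\le4K^2k$. Each $s\odot h_j$ is uniform, so (3) gives $\mathbb E\|a\|^2\le4K^2d$. ∎

We next obtain random bits from the oracle. Let $m$ be prime, and let $b=b(m)$ be the largest number in $\{1,2,4,\dots\}$ with $2^b\le m$. Then $\frac12\log_2m<b\le\log_2m$.

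To *probe* a point $y$, take $m$ observations there. If they are not all equal, their $m$ cyclic shifts are distinct, because $m$ is prime. In that case, let $j$ be the number of shifts that are lexicographically smaller than the observed sequence. The probe *succeeds* if the observations are not all equal and $j<2^b\lfloor m/2^b\rfloor$. It then returns the last $b$ binary digits of $j$. Let $\rho(y)$ be the probability of success.

**Lemma 2.** *Given success, the returned bits are independent and fair. Moreover, the $m$ observations are not all equal with probability at most $2\rho(y)$.*

*Proof.* The law of the sequence is invariant under cyclic shifts. Hence, given that the sequence is not constant, $j$ is uniform on $\{0,\dots,m-1\}$. The accepted range has length divisible by $2^b$ and at least $m/2$. ∎

The *yield* of a design is $\Lambda:=\sum_y\rho(y)$. It is the expected number of successes when each of its points is probed once.

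**Lemma 3.** *Suppose that Assumption 1 holds. For every batch size $m$,*

$$
\mathbb E\big(\hat F_m(y)-F(y)\big)^2\le12\sigma^2m^{-2/p},\qquad
\mathbb E\|z\|^2\le\frac{12\sigma^2d}{k\mu^2}\,m^{-2/p}. \tag{4}
$$

*If $m$ is prime, then for every fixed design,*

$$
\mathbb E\|z\|^2\le\frac{72\sigma^2d}{k\mu^2}\Big(\frac{\Lambda}{md}\Big)^{2/p}. \tag{5}
$$

*Proof.* Let $Z_1,Z_2,Z_3$ be the three means at $y$, each minus $F(y)$. Besides the median, some other $Z_i$ has at least its absolute value. The squared median is therefore at most $\sum_{i<j}|Z_i||Z_j|$. With $\pi:=\Pr(Z_1\ne Z_2)$,

$$
\begin{aligned}
\mathbb E\big(\hat F_m(y)-F(y)\big)^2
&\le3(\mathbb E|Z_1|)^2
\overset{(a)}{\le}3(\mathbb E|Z_1-Z_2|)^2\\
&\overset{(b)}{\le}3\|Z_1-Z_2\|_{L^q}^2\,\pi^{2/p}
\overset{(c)}{\le}12\sigma^2(\pi/m)^{2/p}.
\end{aligned}
$$

Here (a) is Jensen's inequality and (b) is Hölder's inequality. For (c), write $m(Z_1-Z_2)=\sum_iW_i$ with independent symmetric $W_i$ and $\|W_i\|_{L^q}\le2\sigma$. Conditioning on the $|W_i|$ gives

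$$
\mathbb E\Big|\sum_iW_i\Big|^q\le\mathbb E\Big(\sum_iW_i^2\Big)^{q/2}\le m(2\sigma)^q .
$$

Together with (3), this proves (4).

Now let $m$ be prime. If $Z_1\ne Z_2$, the first $2m$ observations are not all equal. Then one of the index windows $[1,m]$, $[2,m+1]$, $[m+1,2m]$ is not constant. Lemma 2 gives $\pi\le6\rho(y)$, so the squared error at $y$ has mean at most $72\sigma^2(\rho(y)/m)^{2/p}$. Sum over the $2d$ points in (3) and use the concavity of $t\mapsto t^{2/p}$. ∎

**Interpretation of Lemmas 1–3.** Take $(q,\nu)=(2,1)$. The bound on $a$ does not depend on $k$, and the bound on $z$ is proportional to $\Lambda/k$. A design costs $k$ random bits and releases about $b\Lambda$ bits when probed. Thus either it is already accurate, or it releases enough bits to build a design with twice the block size.

### 4.2 Descent algorithm with a deterministic output

The usual output rule picks an iterate at random. We replace it by repeated halving.

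**Algorithm 1 (descent and selection).** Let $T$ be the smallest number in $\{1,2,4,\dots\}$ with $T\ge\Delta/(\epsilon r)$, and let $\eta:=r/\epsilon$.

1. *Stage 0.* For $t=0,\dots,T-1$, obtain an estimate $g_t$ of $\nabla F(x_t)$ and set $x_{t+1}:=x_t-\eta g_t$. Form the list $(x_0,\dots,x_{T-1})$.
2. *Stages $j=1,\dots,\log_2T$.* Estimate the gradient afresh at every point of the list. Keep the half with the smallest estimated norms, breaking ties by index.
3. Output the remaining point $\hat x$.

Stage $j$ makes $T_j$ calls to the estimator, where $T_0=T$ and $T_j=2^{1-j}T$ for $j\ge1$. Let $\mathcal E_j$ be the root mean square of the errors of these calls.

**Lemma 4.** *Under Assumption 2, every run satisfies*

$$
\frac1T\sum_{t<T}\|\nabla F(x_t)\|^2\le3\epsilon^2+\mathcal E_0^2,
\qquad
\|\nabla F(\hat x)\|\le2\epsilon+3\sum_{j\ge0}\mathcal E_j .
$$

*Proof.* We have

$$
\begin{aligned}
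F(x_{t+1})&\le F(x_t)-\eta\nabla F(x_t)^\top g_t+\frac{M}{1+\nu}\|\eta g_t\|^{1+\nu}\\
&\overset{(a)}{\le}F(x_t)-\eta\nabla F(x_t)^\top g_t+\frac\eta2\big(\|g_t\|^2+\epsilon^2\big)\\
&=F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2+\frac\eta2\big(\|g_t-\nabla F(x_t)\|^2+\epsilon^2\big),
\end{aligned}
$$

where (a) uses $Mr^\nu=\epsilon$ and $u^{1+\nu}/(1+\nu)\le(u^2+1)/2$ with $u=\|g_t\|/\epsilon$. Summing and using $2\Delta/(\eta T)\le2\epsilon^2$ proves the first claim.

In stage $j\ge1$, discarding half of the list does not increase the root mean square of the estimated norms. The root mean square error on the retained half is at most $\sqrt2\,\mathcal E_j$. By the triangle inequality, the root mean square of the true gradient norms increases by at most $(1+\sqrt2)\mathcal E_j$. Summing over the stages proves the second claim. ∎

### 4.3 Sample complexity of deterministic methods

#### 4.3.1 Upper bound under a Lipschitz or Hölder gradient

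The estimator keeps a stack of designs. The *level* of a design is the number of designs below it. A design at level $\ell$ has block size $k_\ell$, where $k_0:=1$ and $k_\ell:=\min\{2^\ell b,d\}$ for $\ell\ge1$.

**Algorithm 2 (deterministic gradient estimator).** The inputs are $x$, $\mu$ and a prime $m$. Start with the coordinate design on the stack. For $t=1,2,\dots$, let $\ell$ be the level of the top design and do the following.

1. If $k_\ell=d$, return the estimate of the top design with batch size $bm$.
2. Otherwise play *round* $t$: probe each point of the top design $2^\ell b/k_\ell$ times. This is $b$ times at level 0 and once at other levels.
3. If at least $2^{\ell+1}$ probes succeed, the round is *rich*. Convert the first $k_{\ell+1}$ returned bits into signs $s$, and push the design $(k_{\ell+1},s)$.
4. Otherwise the round is *quiet*. Record the estimate of the top design with batch size $m$, and pop that design.
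5. If at least $t/3$ rounds have been quiet, return the average of the recorded estimates.

One might stop at the first quiet round instead. However, the environment could then switch off the noise precisely at the designs with large $\|a\|$. Steps 4 and 5 prevent this selection effect.

**Lemma 5.** *Algorithm 2 plays at most $3\log_2d$ rounds and uses at most $8dm(b+3\log_2d)$ observations. Condition on the history before a round, and let the top design have block size $k$ and yield $\Lambda$. Then*

$$
\Pr(\text{quiet})\cdot\frac{b\Lambda}{k}\le4. \tag{6}
$$

*Given also that the round is rich, the new sign vector is uniform.*

*Proof.* Suppose that step 5 has not stopped the algorithm after $t\ge1$ rounds, of which $Q$ were quiet. The top level is then $\ell=t-2Q>t/3$. In particular, the stack is nonempty, and level 0 is probed only in round 1. Another round requires $2^\ell<d$, hence $t<3\log_2d$.

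Round 1 uses $2dmb$ observations for its probes, and each later round uses $2dm$. Each recorded estimate uses $6dm$, and step 1 uses $6dmb$. This gives the stated total.

The number of successes in a round at level $\ell$ is a sum of independent Bernoulli variables with mean $\lambda=2^\ell b\Lambda/k$. If $\lambda\le2^{\ell+2}$, then (6) is immediate. Otherwise, a quiet round has fewer than $\lambda/2$ successes. By Chebyshev's inequality this has probability at most $4/\lambda$, which again gives (6).

The last claim follows from Lemma 2, after conditioning on which probes succeed. ∎

**Lemma 6.** *Suppose that Assumptions 1 and 2 hold and $\epsilon r\le\sigma$. Let $\mu:=rd^{-1/(2\nu)}$, and let $m$ be the smallest prime with $b(m)\,m\ge G(\epsilon)/d$. Then Algorithm 2 uses at most $416\,G(\epsilon)$ observations, and its output satisfies*

$$
\mathbb E\|g-\nabla F(x)\|^2\le C\epsilon^2 .
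$$

*Proof.* Write $G=G(\epsilon)$.

*Number of observations.* Since $G\ge d^2$, we have $m^2\ge bm\ge d$. Hence $b\ge\frac14\log_2d$, and Lemma 5 bounds the cost by $104\,dmb$.

If $m=2$, then $bm=2\le G/d$. Otherwise, Bertrand's postulate shows that the preceding prime $m'$ satisfies $m<2m'\le m'^2$. Thus $b(m)\le2b(m')$, and minimality gives $bm\le4G/d$. The cost is at most $416G$.

*Error of one design.* The choice of $\mu$ gives $M^2\mu^{2\nu}d=\epsilon^2$ and $\sigma^2d/\mu^2=\epsilon^2G^{2/p}$. By Lemma 1, a newly pushed design has $\mathbb E\|a\|^2\le4\epsilon^2$, and the coordinate design has $\|a\|\le2\epsilon$. For batch size $m$, (5) and $G\le bmd$ give

$$
\mathbb E\|z\|^2\le72\epsilon^2\,\frac{(b\Lambda)^{2/p}}{k}\le72\epsilon^2\Big(1+\frac{b\Lambda}k\Big). \tag{7}
$$

For $k=d$ and batch size $bm$, (4) gives $\mathbb E\|z\|^2\le12\epsilon^2d^{2/p-1}\le12\epsilon^2$.

*Return in step 1.* At most one design with $k=d$ is ever pushed, and its signs are uniform given that it is pushed. This event therefore contributes at most $2(4+12)\epsilon^2$ to the mean squared error.

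*Return in step 5.* Define $X_t$ as follows. If round $t$ is rich, $X_t$ is $\|a\|$ for the design pushed in that round. If it is quiet, $X_t$ is $\|z\|$ for the estimate recorded in that round. If it is not played, $X_t=0$.

Recorded estimates use fresh observations. By (6) and (7),

$$
\mathbb E[X_t^2\mid\text{history before round }t]\le4\epsilon^2+72\epsilon^2(1+4)\le(20\epsilon)^2 .
$$

Suppose that the algorithm returns in step 5 after $t$ rounds. It averages at least $t/3$ estimates, and each design is recorded at most once. Hence

$$
\|g-\nabla F(x)\|\le2\epsilon+\frac3t\sum_{i\le t}X_i\le2\epsilon+3\sup_{t'\ge1}\frac1{t'}\sum_{i\le t'}X_i .
$$

By Lemma B.2, the right-hand side has $L^2$ norm at most $302\epsilon$. ∎

**Theorem 7.** *Suppose that Assumptions 1 and 2 hold and $\epsilon r\le\min\{\sigma,\Delta\}$. There is a deterministic method whose output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ and which uses at most*

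$$
C\,\frac{\Delta}{\epsilon r}\,G(\epsilon)
$$

*observations on every run. For $(q,\nu)=(2,1)$, this is $O(\sigma^2M^3\Delta\,d^2\epsilon^{-6})$.*

*Proof.* Run Algorithm 1. In stage $j$, use the estimator of Lemma 6 with accuracy $\epsilon_j:=2^{-j/(4\gamma)}\epsilon$. Since $G(\epsilon_j)=2^{j/2}G(\epsilon)$, the total cost is at most

$$
416\sum_jT_j2^{j/2}G(\epsilon)\le CTG(\epsilon).
$$

Lemma 6 holds conditionally on the history before each call, so $\|\mathcal E_j\|_{L^2}\le C\epsilon_j$. Lemma 4 and Minkowski's inequality give $\mathbb E\|\nabla F(\hat x)\|^2\le C\epsilon^2$. Replacing $\epsilon$ by a constant fraction of itself completes the proof. ∎

**Remark 1.** Two logarithms cancel in Lemma 6. There are $O(\log d)$ rounds, but a successful probe returns $b=\Omega(\log d)$ bits, which allows the batches to be smaller by that factor.

#### 4.3.2 Upper bound under a Lipschitz Hessian

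In this subsection, $(q,\nu)=(2,1)$, Assumptions 1–3 hold, and $\epsilon\le1/2$. Constants may depend on $\sigma,M,H,\Delta$.

Call a randomized method *$(n,\epsilon)$-admissible* if it has the following two properties.

- On every run, it uses at most $n$ observations and keeps its queries and output within distance $n$ of $x_0$.
- It achieves $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $0.95$ on every instance, even with $3\sigma$ in place of $\sigma$.

Appendix A gives such a method with $n=O(d^2\epsilon^{-9/2})$. The notation $\tilde O$ hides powers of $\log(dn/\epsilon)$. We first show that few random bits suffice, following Newman's argument.

**Lemma 8.** *If an $(n,\epsilon)$-admissible method exists, then some method using $n+1$ observations and $B=O(d\log(n/\epsilon))$ fair bits achieves $\|\nabla F(\hat x)\|\le2\epsilon$ with probability at least $0.9$.*

*Proof.* Take one observation at $x_0$ and subtract it from all later observations and from $F$. With probability at least $0.99$, we then have $|F(x_0)|\le10\sigma$. Condition on a first observation for which this holds. Smoothness gives $\|\nabla F(x_0)\|\le\sqrt{2M\Delta}$. On the ball of radius $n$ about $x_0$, we therefore have $\|\nabla F\|\le Cn$ and $|F|\le K:=Cn^2$.

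*Discretization.* Let $h:=c\epsilon n^{-2}$ with $c$ small. Let $\mathcal Y$ be an $h$-net of the ball with $|\mathcal Y|\le(3n/h)^d$. Answer each query by observing at the nearest point of $\mathcal Y$, clipping to $[-K-1/h,K+1/h]$, and rounding to a multiple of $h$. The answers lie in a set $\mathcal Z$ of size polynomial in $n/\epsilon$.

Moving the query, clipping and rounding create biases of at most $Cnh$, $\sigma^2h$ and $h$, respectively. The standard deviation is at most $\sigma+h$. Apply Lemma B.3 with $\alpha=1/(100n)$. The resulting unbiased oracle has standard deviation at most $\sigma+h+Cn^{3/2}h\le3\sigma$. Hence, after its output is rounded to $\mathcal Y$, the simulated method reaches accuracy $2\epsilon$ with probability at least $0.94$.

*Reducing the seed.* Fix the internal randomness $\omega$. The success probability is then a function $\Phi_\omega(\Pi,\mathcal G)\in[0,1]$ of two objects: the stochastic matrix $\Pi$ of answer laws, indexed by $\mathcal Y\times\mathcal Z$, and the set $\mathcal G\subseteq\mathcal Y$ of acceptable outputs.

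Round the entries of $\Pi$ to multiples of $1/(100n|\mathcal Z|)$, preserving row sums. Each row moves by at most $1/(100n)$ in total variation, so $\Phi_\omega$ changes by at most $0.01$. The number of rounded pairs is at most

$$
\mathcal N:=(100n|\mathcal Z|+1)^{|\mathcal Y||\mathcal Z|}\,2^{|\mathcal Y|}.
$$

Let $B$ be the least integer with $2^B\ge10^4\log(2\mathcal N)$. Then $B=O(d\log(n/\epsilon))$. By Hoeffding's inequality and a union bound, some list of $2^B$ values of $\omega$ approximates $\mathbb E_\omega\Phi_\omega$ within $0.01$ for all rounded pairs. Use the $B$ bits to choose from this list. The success probability is at least $0.94-0.03-0.01=0.9$. ∎

**Theorem 9.** *If an $(n,\epsilon)$-admissible method exists, then a deterministic method using $n+\tilde O(d^2\epsilon^{-4})$ observations achieves $\|\nabla F(\hat x)\|\le2\epsilon$ with probability at least $0.8$. In particular, $O(d^2\epsilon^{-9/2})+\tilde O(d^2\epsilon^{-4})$ observations suffice.*

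*Proof.* We run a cheap descent that either succeeds or collects the $B$ bits needed in Lemma 8. Run Algorithm 1 with accuracy $\epsilon/2$, so that $T=O(\epsilon^{-2})$. Put

$$
J:=3\log_2d+1,\qquad B':=B+2dJ,\qquad \bar\epsilon:=\frac{\epsilon}{600\sqrt J\,(1+\log_2T)} .
$$

In stage $j$, use Algorithm 2 with the smallest prime $m\ge\sigma^2H\bar\epsilon^{-3}\sqrt{dB'/T_j}$, and with three changes.

- A design with block size $k$ uses $\mu^2=\bar\epsilon/(H\sqrt{kd})$.
- Step 1 uses batch size $m$.
- Whenever an estimate is computed, each point of its design is probed once more. Each success deposits one bit in a bank.

If the bank holds at least $B$ bits after some call, abandon the descent. Run the method of Lemma 8 from $x_0$ with the first $B$ bits. The values of the banked bits affect no earlier decision, so they are fair and independent given abandonment. This branch therefore fails with probability at most $0.1$.

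*Error of the descent.* Assign error zero to calls that are never made. A call creates at most $J$ designs and computes at most $J$ estimates. It returns an average of some of these estimates, so its squared error is at most $2\sum(\|a\|^2+\|z\|^2)$, summed over the computed estimates.

In the rest of the proof, sums range over all estimates computed in stage $j$. Lemmas 1 and 5 give $\mathbb E\sum\|a\|^2\le4JT_j\bar\epsilon^2$. By (5),

$$
\mathbb E\sum\|z\|^2\le\frac{72\sigma^2H\sqrt d}{\bar\epsilon m}\ \mathbb E\sum\frac\Lambda{\sqrt k}.
$$

We have two bounds on the yields. First, $\mathbb E\sum\Lambda/k\le4JT_j$, by (6) and because $\Lambda/k\le2$ in step 1. Second, $\mathbb E\sum\Lambda$ is the expected number of deposits in the stage, which is at most $B'$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\sum\frac{\Lambda}{\sqrt k}\le2\sqrt{JT_jB'} .
$$

By the choice of $m$,

$$
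\mathbb E\,\mathcal E_j^2\le8J\bar\epsilon^2+288\sqrt J\,\bar\epsilon^2\le296J\bar\epsilon^2 .
$$

Thus $\mathbb E[3\sum_j\mathcal E_j]\le\epsilon/10$. By Lemma 4 and Markov's inequality, the descent finishes with $\|\nabla F(\hat x)\|>2\epsilon$ with probability at most $0.1$.

*Number of observations.* A call costs $\tilde O(dm)$. Since $B'=\tilde O(d)$, stage $j$ costs

$$
\tilde O\big(dT_j+d^{3/2}\epsilon^{-3}\sqrt{B'T_j}\big)=\tilde O(d^2\epsilon^{-4}).
$$

There are $1+\log_2T$ stages. The last claim of the theorem follows from Lemma A.1. ∎

#### 4.3.3 Lower bound

We return to general $(q,\nu)$. The next lemma constructs a function that nearly vanishes on a given finite set and has a large gradient at each point of that set.

**Lemma 10.** *Let $L\ge1$ and $d\ge4096L^3$. Let $P\subset\mathbb R^d$ be nonempty with $|P|\le e^L$. There is a function $F$ whose gradient is $\nu$-Hölder with constant $M$, such that $\sup|F|\le C\epsilon r$ and, for all $y\in P$,*

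$$
\|\nabla F(y)\|>2\epsilon,\qquad |F(y)|\le\delta_0:=C\epsilon r\,(L^3/d)^{\gamma/p}.
$$

*Proof.* Put $\tau:=2\sqrt{L/d}$, $\beta:=L\tau\le1/32$ and $\omega:=L\beta^{1/\nu}$. Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. For a fixed unit vector $e$, Hoeffding's inequality gives $\Pr(|u^\top e|>\tau)\le2e^{-2L}$. There are fewer than $e^{2L}/2$ pairs in $P$, so some unit vector $u$ satisfies

$$
|u^\top(y-y')|\le\tau\|y-y'\|\qquad(y,y'\in P).
$$

For $y\in P$, define

$$
\phi_y(x):=\omega^2+\|x-y\|^2,\qquad w_y:=\frac{\phi_y^{-L}}{\sum_{y'}\phi_{y'}^{-L}},\qquad \psi:=\sum_yw_y\,u^\top y .
$$

Fix $x$, let $y_*$ be a nearest point of $P$, and put $\lambda:=\phi_{y_*}(x)^{1/2}\ge\omega$. We have $\sum_yw_y\phi_y^L\le|P|\lambda^{2L}$. Jensen's inequality then gives $\sum_yw_y\phi_y^{1/2}\le\sqrt e\,\lambda$. Since $\|y-y_*\|\le2\phi_y^{1/2}$,

$$
\sum_yw_y\,|u^\top(y-y_*)|\le4\tau\lambda . \tag{8}
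$$

Differentiate along any unit direction. The functions $\theta_y:=-L\log\phi_y$ satisfy $|\theta_y'|\le2L/\lambda$ and $|\theta_y''|\le2L/\lambda^2$ at $x$. With bars denoting averages under $w$,

$$
w_y'=w_y\big(\theta_y'-\overline{\theta'}\big),\qquad
w_y''=w_y\Big[\big(\theta_y'-\overline{\theta'}\big)^2-\operatorname{Var}_w(\theta')+\theta_y''-\overline{\theta''}\Big].
$$

Hence $|w_y'|\le4Lw_y/\lambda$ and $|w_y''|\le20L^2w_y/\lambda^2$. The weights sum to one, so we may replace $y$ by $y-y_*$ in the derivatives of $\psi$. Then (8) gives

$$
\|\nabla\psi\|\le16\beta\le\tfrac12,\qquad \|\nabla^2\psi\|\le80L\beta/\omega=80\beta^{1-1/\nu}.
$$

For $t=\|x-x'\|$, it follows that

$$
\|\nabla\psi(x)-\nabla\psi(x')\|\le80\beta\min\{1,t\beta^{-1/\nu}\}\le80t^\nu .
$$

Let $\varphi(x):=u^\top x-\psi(x)$. Then $\frac12\le\|\nabla\varphi\|\le\frac32$ everywhere. At a point $y\in P$ we have $\lambda=\omega$, so (8) gives $|\varphi(y)|\le4\beta^{1+1/\nu}\le1/256$.

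The function $F_0:=\sin\varphi$ therefore has a $\nu$-Hölder gradient with constant $83$. On $P$, it satisfies $\|\nabla F_0\|>0.4$ and $|F_0|\le4\beta^{1+1/\nu}$. Finally, put $\kappa:=415^{1/\nu}r$, apply the construction to $P/\kappa$, and set $F(x):=5\epsilon\kappa F_0(x/\kappa)$. ∎

**Theorem 11.** *Let $L:=1+\log G(\epsilon)$. Suppose that $\epsilon r\le\sigma$, $C\epsilon r\le\Delta$ and $d\ge4096L^3$. For every deterministic method using at most*

$$
n\le c\,G(\epsilon)/L^{3\gamma}
$$

*observations, there is an instance satisfying Assumptions 1 and 2 on which $\|\nabla F(\hat x)\|>2\epsilon$ with probability at least $0.9$. The same holds for the error $\|g-\nabla F(x)\|$ of every deterministic gradient estimator.*

*Proof.* We may assume $1\le n\le G(\epsilon)$. Answer every query by zero, and let $P$ consist of the resulting queries and output. Then $|P|\le e^L$. Take $F$ from Lemma 10. It satisfies Assumption 2.

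Consider the oracle that returns $0$ on $P$ and $F$ elsewhere. It has bias at most $\delta_0$ and reproduces the all-zero run. Apply Lemma B.3 with $\alpha=1/(10n)$. The resulting unbiased oracle reproduces that run with probability at least $0.9$. Its noise has $L^q$ norm at most $2\delta_0(10n)^{1/p}$. This is at most $\sigma$ for small $c$, because

$$
(\sigma/\delta_0)^p=C^{-p}G(\epsilon)L^{-3\gamma}.
$$

For gradient estimation, put $x$ in $P$ in place of the output. The all-zero run returns the same vector for $F$ and $-F$. That vector has error greater than $2\epsilon$ for at least one of them. ∎

### 4.4 Comparison of deterministic and randomized methods

The following bound uses standard arguments. We include it to compare the two classes of methods under identical assumptions.

**Theorem 12.** *Suppose that Assumptions 1 and 2 hold and $\epsilon r\le\min\{\sigma,\Delta\}$. A randomized method achieves $\mathbb E\|\nabla F(\hat x)\|^2\le59\epsilon^2$ with at most*

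$$
C\,\frac{\Delta}{\epsilon r}\,\bar\sigma^pd^{1+p/2}
$$

*observations. This remains true if the mean of each observation differs from $F$ by at most $\delta\le\epsilon r/\sqrt d$, with Assumption 1 imposed about that mean.*

*Proof.* Use (2) with a uniformly random orthonormal basis, $k=1$, $\mu=r$ and $m=\lceil(\bar\sigma\sqrt d)^p\rceil$. On the unit sphere, $R$ is odd and $\|\nabla R\|\le Mr^\nu=\epsilon$. Lemma B.1(b) gives $\mathbb E\|a\|^2\le d\epsilon^2/(d-1)\le2\epsilon^2$. By (3) and (4),

$$
\mathbb E\|z\|^2\le\frac d{r^2}\big(2\delta^2+24\sigma^2m^{-2/p}\big)\le26\epsilon^2 .
$$

Run stage 0 of Algorithm 1 and output a uniformly random iterate. Lemma 4 gives the error bound, and the cost is $6dmT$. ∎

Fix a sufficiently small $\epsilon$ and all other parameters, and let $d\to\infty$. Theorems 7, 11 and 12 give the following exponents of $d$.

| Noise and smoothness | Deterministic (optimal) | Randomized (upper bound) |
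|---|---|---|
| Finite variance, Lipschitz gradient | $2$ | $2$ |
| Moment $q=3/2$, Lipschitz gradient | $3$ | $5/2$ |
| Finite variance, $\nu=1/2$ | $3$ | $2$ |
| General $(q,\nu)$ | $p/2+p/(2\nu)$ | $p/2+1$ |

Determinism thus costs a factor of at least $d^{\,p/(2\nu)-1-o(1)}$. This is a positive power of $d$ unless $(q,\nu)=(2,1)$.

**The role of the zero mean.** Berahas et al. (2022) favor coordinate or orthogonal directions under biased noise, and Hikima and Takeda (2025) favor random directions under unbiased noise. Both compare particular estimators. When all methods are allowed, it is biased noise that makes randomization necessary.

To see this, let $\nu=1$ and allow a bias of size $\delta$. Theorem 12 reaches accuracy $O(d^{1/4}\sqrt{M\delta})$. Tolerances of this kind for random directions are known; see, for example, Loginov et al. (2026). Now let $L=1+\log(n+1)$, $d\ge4096L^3$ and $\Delta\ge Cd\delta$. The biased oracle in the proof of Theorem 11 shows that no deterministic method with $n$ observations can guarantee accuracy $c\sqrt{dM\delta/L^3}$.

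## 5 Conclusion

Under zero-mean noise of finite variance and a Lipschitz gradient, a deterministic method attains the $O(d^2\epsilon^{-6})$ sample complexity of random search directions. Allowing heavier tails or a Hölder gradient makes randomization polynomially better in the dimension.

Several questions remain. Theorem 11 matches Lemma 6 for gradient estimation up to logarithms, and it determines the exponent of $d$ for optimization. It does not capture the iteration factor $\Delta/(\epsilon r)$ in Theorem 7. The method of Theorem 7 is explicit, but the seed list in Theorem 9 is only shown to exist. Finally, our probes rely on repeated observations at a point being i.i.d. We do not know whether the same rates hold when $D(x)$ also varies over time.

## Appendix A. A randomized method under a Lipschitz Hessian

The rate below is due to Liu et al. (2026), who also assume that $F$ is Lipschitz. To obtain it under our assumptions, we use the momentum method of Cutkosky and Mehta (2020).

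**Lemma A.1.** *In the setting of Section 4.3.2, there is an $(n,\epsilon)$-admissible method with $n=O(d^2\epsilon^{-9/2})$.*

*Proof.* Put $\alpha:=\epsilon^3/d$, $\eta:=\alpha\sqrt\epsilon$, $N:=\lceil1/(\eta\epsilon)\rceil$ and $\mu^2:=\epsilon/(Hd)$. Start from $x_1=x_0$ and $u_0=0$. For $t=1,\dots,N$, set

$$
y_t:=x_{t-1}+\frac{x_t-x_{t-1}}\alpha,\qquad u_t:=(1-\alpha)u_{t-1}+\alpha g_t,\qquad x_{t+1}:=x_t-\eta\frac{u_t}{\|u_t\|},
$$

with no step if $u_t=0$. Here $g_t$ is (2) at $y_t$, with $k=d$, fresh uniform signs, and a single observation in place of each $\hat F_m$.

Write $g_t=\nabla F(y_t)+a_t+z_t$. Lemma 1 gives $\mathbb E\|a_t\|\le2\epsilon$. The $z_t$ are martingale differences with $\mathbb E\|z_t\|^2\le V:=9\sigma^2Hd/(2\epsilon)$, even at noise level $3\sigma$.

The error $e_t:=u_t-\nabla F(x_t)$ satisfies $e_t=(1-\alpha)e_{t-1}+\alpha(a_t+z_t)+w_t$, where

$$
w_t:=(1-\alpha)\nabla F(x_{t-1})+\alpha\nabla F(y_t)-\nabla F(x_t).
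$$

Since $x_t=(1-\alpha)x_{t-1}+\alpha y_t$, the linear Taylor terms about $x_t$ cancel, and $\|w_t\|\le H\eta^2/(2\alpha)$. Unrolling the recursion gives

$$
\mathbb E\|e_t\|\le(1-\alpha)^t\sqrt{2M\Delta}+2\epsilon+\sqrt{\alpha V}+\frac{H\eta^2}{2\alpha^2}.
$$

Its average over $t\le N$ is $O(\epsilon)$. Smoothness gives

$$
F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|e_t\|+M\eta^2/2 .
$$

Summing shows that a uniformly random iterate has $\mathbb E\|\nabla F\|=O(\epsilon)$. The method uses $2dN=O(d^2\epsilon^{-9/2})$ observations and stays within distance $O(1/\epsilon)$ of $x_0$. Markov's inequality and a constant rescaling of $\epsilon$ finish the proof. ∎

## Appendix B. Technical lemmas

**Lemma B.1 (Poincaré inequalities; classical).**

(a) *For $s$ uniform on $\{\pm1\}^k$, $\operatorname{Var}R(s)\le\sum_i\mathbb ER_i(s)^2$, where $R_i$ is half the difference of $R$ across coordinate $i$.*

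(b) *For $v$ uniform on the unit sphere in $\mathbb R^d$, $d\ge2$, and $R\in C^1$, $\operatorname{Var}R(v)\le\mathbb E\|\nabla R(v)\|^2/(d-1)$.*

**Lemma B.2.** *Let $X_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le\chi^2$. Then*

$$
\Big\|\sup_{t\ge1}\frac1t\sum_{i\le t}X_i\Big\|_{L^2}\le5\chi .
$$

*Proof.* The martingale $S_t:=\sum_{i\le t}(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}])$ satisfies $\mathbb ES_t^2\le t\chi^2$, and $t^{-1}\sum_{i\le t}X_i\le\chi+|S_t|/t$. Doob's inequality on dyadic blocks gives

$$
\mathbb E\sup_t\frac{S_t^2}{t^2}\le\sum_{j\ge0}4^{-j}\cdot4\cdot2^{j+1}\chi^2=16\chi^2 .
$$

The claim follows by the triangle inequality. ∎

**Lemma B.3.** *Suppose that an oracle returns at each $y$ a value $Y$ with $|\mathbb EY-F(y)|\le\delta$ and $\|Y-\mathbb EY\|_{L^q}\le\sigma_0$. For every $\alpha\in(0,1]$, there is an oracle with mean $F$ whose noise has $L^q$ norm at most $\sigma_0+2\delta\alpha^{-1/p}$. Runs with at most $n$ observations on the two oracles can be coupled to agree with probability at least $1-n\alpha$.*

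*Proof.* Let $I$ be an independent Bernoulli variable with mean $\alpha$, and return $Y-(\mathbb EY-F(y))I/\alpha$. This has mean $F(y)$ and equals $Y$ when $I=0$. The bound on the noise follows from $\|1-I/\alpha\|_{L^q}\le2\alpha^{-1/p}$. ∎
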